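\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Optimal Encoding for Point Process Filtering at High Rates:\\
a Second-Order Law and Broken Translation Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Models of neural coding usually spread tuning curves uniformly over a
homogeneous stimulus space. We ask whether this minimizes the error of the
exact Bayesian filter. The state is a Brownian motion or an isotropic
Ornstein--Uhlenbeck process, and the sensors are Poisson neurons with finitely
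many smooth, bell-shaped tuning profiles. The population may be any measure with
translation-invariant law and prescribed mean densities. We determine the
smallest filtering error to second order as the firing rate grows, and
characterize the limits of optimal populations. Among the populations that are
optimal for Fisher information, the uniform one has the \emph{largest}
second-order error. For a scalar state and Gaussian tuning curves of width $w$
it is strictly suboptimal, and optimal populations converge to the density
$1+\cos(\theta/w+\varphi)$, up to normalization. For mixtures of Gaussian
sensors in any dimension, uniformity is suboptimal at second order exactly when
the affine hull of their precision matrices contains a positive semidefinite
matrix of rank one.
\end{abstract}

\section{Introduction}

A sensory system must follow a changing stimulus using the spikes of many
neurons, each responsive to a limited range of stimulus values. The best
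\emph{decoder} of these spikes is the Bayesian filter, whose evolution equation
has long been known \cite{Snyder72}. The \emph{encoding} problem is to place the
tuning curves so that the Mean Square Error (MSE) of this filter is as small as
possible. It is hard because the filter is infinite-dimensional, so that even
the objective is not available in closed form.

There is one standard exception. When Gaussian tuning curves cover the stimulus
space uniformly, the total firing rate is constant and the posterior stays
Gaussian \cite{RS77}. Analytic work on MSE-optimal populations has therefore
largely assumed uniformity, and optimized the tuning widths
\cite{YM10,SMO13,HM20}. The placement of tuning curves has mostly been studied
through Fisher information, which supports uniform populations when the prior is
flat or broad \cite{HM04,GS14}. Fisher information can mislead when spikes are
few \cite{BRP02,YM10,HM20}, but it is commonly trusted when they are plentiful.

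Harel, Meir and Opper \cite{HMO16,HMO18} formulated the dynamic encoding problem
with an arbitrary population measure, and stressed that the silence of a
non-uniform population is informative. They approximated the filter by a
Gaussian one, and searched numerically within a parametric family of
populations. This leaves a basic question. Which population is best for the
\emph{exact} filter? In particular, can informative silence make non-uniformity
worthwhile even when nothing distinguishes one stimulus value from another?

We answer these questions in the limit of high firing rates, for the state
$dX_t=-\gamma X_t\,dt+dW_t$ with $\gamma\ge0$, observed without feedback. We
optimize over all \emph{stationary} populations of given mean density. This
class includes every periodic arrangement, of any period, with a random offset.
For a scalar state, Gaussian tuning curves of width $w$ and mean total rate $h$,
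the smallest MSE is
\begin{equation}\label{eq:intro}
\frac{w}{\sqrt h}+\frac1h\Big(\frac38-\gamma w^2-\frac{7}{144e}\Big)+o(h^{-1}).
\end{equation}
The MSE of the uniform population lacks the term $-7/(144e)$. The gain is small,
but the population that achieves it is far from uniform: its limiting density
is a raised cosine, which falls to zero once in every interval of length
$2\pi w$. Thus Fisher information does not identify the optimal code even in the
limit of infinitely many spikes.

Our contributions are: \emph{(i)} A second-order formula for the exact filtering
error of Fisher-optimal stationary populations, with a matching lower bound over
all stationary populations, in any dimension and for general smooth elliptical
tuning curves (Theorem \ref{thm:main}). \emph{(ii)} The resulting selection
principle, under which the uniform population is a worst Fisher-optimal
population (Theorem \ref{thm:select}). \emph{(iii)} The solution
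\eqref{eq:intro} of the scalar Gaussian problem, with uniqueness of the limiting
population (Theorem \ref{thm:scalar}). \emph{(iv)} An algebraic criterion for
second-order optimality of uniform mixtures of Gaussian sensors
(Theorem \ref{thm:mix}).

Several ingredients are classical. For a static parameter and independent
samples, second-order variance formulas in terms of curvature and skewness
belong to the theory of second-order efficiency \cite{Efron75,Amari85}, and our
formula is a dynamic counterpart of these. Filters with small Gaussian
observation noise are analyzed in \cite{Picard86}. Our starting identity is the
path-space Cram\'er--Rao argument of Bobrovsky and Zakai \cite{BZ76}, with its
remainder retained. To evaluate the remainder we use local asymptotic normality
and preliminary estimators in the manner of Le Cam \cite{LY00}.

\section{Problem Formulation}

\subsection{State, sensors and populations}

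The state $X_t\in\R^n$ obeys
\[
dX_t=-\gamma X_t\,dt+dW_t,\qquad X_0=0,
\]
where $W$ is a standard Wiener process and $\gamma\ge0$ is fixed. A sensor has a
mark $y=(j,\theta)\in\mathbf Y=\{1,\dots,m\}\times\R^n$, consisting of its type
and its preferred stimulus. Its tuning function is
$\lambda(x;y)=\lambda_j(x-\theta)$. We assume throughout:
\begin{quote}
(A) $\lambda_j(u)=\psi_j(u^TR_ju)$, where $R_j$ is positive definite and
$\psi_j$ is smooth and positive, with $\psi_j'<0$. Moreover,
$\lambda_j(u)\le Ce^{-2c_0|u|}$ for some $c_0>0$, and each derivative of
$\log\lambda_j$ grows at most polynomially.
\end{quote}
The main example is the Gaussian sensor $\lambda_j(u)=\exp(-\frac12u^TR_ju)$.

As in \cite{HMO16}, a population is a measure $f$ on $\mathbf Y$, which may be
discrete or continuous. Let $\cM$ be the Polish space of measures for which
$e^{-c_0|\theta|}f(dy)$ is finite, with the topology of weak convergence of
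these finite measures. We write $f^z$ for the population seen from $z$, obtained
by replacing each $\theta$ with $\theta-z$.

Fix densities $\rho_1,\dots,\rho_m>0$. Let $\cP$ be the class of random
populations $f$ such that $f^z$ has the law of $f$ for every $z$, and
\[
\E f(\{j\}\times d\theta)=\rho_j\,d\theta .
\]
All members of $\cP$ use the same mean number of sensors of each type per unit
volume, and emit spikes at the same mean rate. The \emph{uniform population} is
$f_{\rm u}(\{j\}\times d\theta)=\rho_jd\theta$. Since the mean measure is fixed,
$\cP$ is tight in $\cM$. Its limits in law are stationary, with mean densities
at most $\rho_j$.

The population is independent of $X$. Given $f$ and $X$, the spikes form a
Poisson random measure $N(dt,dy)$ with intensity
$h\lambda(X_t;y)f(dy)\,dt$, where $h$ is a common gain.

\subsection{Encoding and decoding}

The decoder knows the population. Let $\cN_t$ be the $\sigma$-algebra generated
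by $f$ and the spikes up to time $t$, let $\mu_t=\E[X_t|\cN_t]$, and put
\[
\epsilon_h(f)=\E|X_t-\mu_t|^2 .
\]
The encoding problem is to minimize $\epsilon_h$ over $\cP$. We let $h\to\infty$
and allow $t=t_h\ge1$ to be arbitrary. The expansions below are therefore
uniform in $t\ge1$, and apply also to the steady state. A family $f_h\in\cP$ is
\emph{near-optimal} if
\[
\epsilon_h(f_h)\le\inf_{\cP}\epsilon_h+o(h^{-1}).
\]

For $\gamma>0$, stationarity means that the population is not adapted to the
location of the prior. For $\gamma=0$ it is a way of modeling a flat prior.
Indeed, suppose that a Brownian state starts uniformly in a cube of side $L$,
and that a mass $\rho_jL^n$ of sensors of each type is placed in an arbitrary
way. The sum of the translates of this population by $L\mathbb Z^n$, seen from
the starting point, belongs to $\cP$. Its spikes can be thinned to reproduce
those of the original population. Hence $\inf_\cP\epsilon_h$ is a lower bound
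for every such finite population too.

\subsection{Fisher-optimal populations}

Write $l=\log\lambda$, and let $l_a,l_{ab},l_{abc}$ be its partial derivatives
in $x$. With $\langle\phi\rangle(x)=\int\phi(x;y)\lambda(x;y)f(dy)$, define
\[
\Lambda=\langle1\rangle,\quad I_{ab}=\langle l_al_b\rangle,\quad
\kappa_{ab}=\langle l_{ab}^2\rangle,\quad
\nu_{abc}=\langle l_{ab}l_c\rangle,\quad
\tau_{abc}=\langle l_{abc}\rangle-\partial_{abc}\Lambda .
\]
Thus $h\Lambda$ is the total rate and $hI$ is the Fisher information per unit
time. These functions are smooth in $x$ and jointly continuous in $(x,f)$.
Differentiation under the integral gives
\begin{equation}\label{eq:bartlett}
\partial_a\Lambda=\langle l_a\rangle,\qquad
\partial_{ab}\Lambda=\langle l_{ab}\rangle+I_{ab},\qquad
\tau_{abc}=-\nu_{abc}-\partial_cI_{ab}.
\end{equation}

The means $J=\E I(0)$ and $\bar\kappa_{ab}=\E\kappa_{ab}(0)$ are the same for
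all $f\in\cP$. We have $J=\sum_j\rho_jJ_j$, where each
$J_j=\int\nabla\lambda_j\nabla\lambda_j^T/\lambda_j$ is positive definite. After
a rotation we may assume that $J=\mathrm{diag}(\omega_1^2,\dots,\omega_n^2)$
with $\omega_a>0$. Set
\[
\cF=\{f\in\cM: I(x)=J\text{ for all }x\},\qquad
\cP_0=\{f\in\cP: f\in\cF\text{ a.s.}\}.
\]
By Jensen's inequality, a strictly convex criterion such as
$\E\,\mathrm{tr}\,I(0)^{-1}$ or $\E\,\mathrm{tr}\,I(0)^{-1/2}$ is minimized over
$\cP$ exactly on $\cP_0$. We call these populations \emph{Fisher-optimal}. They
include $f_{\rm u}$. On $\cF$, \eqref{eq:bartlett} gives $\tau=-\nu$, so $\nu$
is symmetric in its three indices.

\begin{lemma}\label{lem:F}
The set $\cF$ is compact and translation invariant. There are $C,r_0$ such that
each $f\in\cF$ gives mass at most $C$ to every unit ball of preferred stimuli,
and mass at least $1/C$ to every ball of radius $r_0$. Consequently $\Lambda$ is
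bounded above and away from zero, uniformly on $\cF$.
\end{lemma}

\begin{proof}
For all $x$ we have $\int|\nabla l|^2\lambda(x;y)f(dy)=\mathrm{tr}\,J$. The
integrand is continuous, and positive for $x\ne\theta$, which gives the upper
bound on masses. By that bound and (A), sensors with $|\theta-x|>r_0$ contribute
at most $\frac12\mathrm{tr}\,J$ if $r_0$ is large. This gives the lower bound.
Finally, $\cF$ is closed, and the upper bound makes it relatively compact.
\end{proof}

\section{Second-Order Filtering Error}

\subsection{The expansion}

For $s,u\le0$ let
\[
G_a(s,u)=\frac{e^{-\omega_a|s-u|}+e^{\omega_a(s+u)}}{2\omega_a},\qquad
\eta_a(s)=G_a(0,s)=\frac{e^{\omega_as}}{\omega_a}.
\]
The kernel $G_a$ is the error covariance of a steady-state Kalman--Bucy
smoother. Integrating over negative times, define the positive constants
\begin{equation}\label{eq:alphabeta}
\begin{split}
\alpha_{ab}&=\int\eta_a(s)^2G_b(s,s)\,ds,\\
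\beta_{abc}&=\frac12\iint\eta_a(s)\eta_a(u)G_b(s,u)G_c(s,u)\,ds\,du .
\end{split}
\end{equation}
Put
\begin{align}
Q(f)&=\sum_{a,b}\alpha_{ab}\bar\kappa_{ab}-\gamma\sum_a\omega_a^{-2}
-\sum_{a,b,c}\beta_{abc}\,\E\,\nu_{abc}(0)^2\qquad(f\in\cP_0),\label{eq:Q}\\
\Delta_h(f)&=h\Big(\epsilon_h(f)-h^{-1/2}\sum_a\omega_a^{-1}\Big)
\qquad(f\in\cP).\nonumber
\end{align}
Only the last sum in \eqref{eq:Q} depends on where the sensors are placed.

\begin{theorem}\label{thm:main}
Assume (A), and let $h\to\infty$ with $t=t_h\ge1$.
\begin{enumerate}
\item[(i)] If $f\in\cP_0$, then $\Delta_h(f)\to Q(f)$.
\item[(ii)] Suppose that $f_h\in\cP$ converge in law to $f$ along a sequence of
values of $h$, and that $\liminf\Delta_h(f_h)<\infty$. Then $f\in\cP_0$ and
$\liminf\Delta_h(f_h)\ge Q(f)$.
\end{enumerate}
\end{theorem}

The proof occupies this section and the next. We first write the error exactly
as a term common to all of $\cP$, plus a conditional variance that is already of
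second order. It then suffices to find this variance to leading order. Its
nonnegativity lets us localize the lower bound without any regularity assumption
on $f_h$. From here on, $\delta=h^{-1/2}$.

\subsection{Exact error identity}

For a path $z=(z_s)$ define the score measure
\[
L_a(z;ds)=\int_{\mathbf Y}l_a(z_s;y)N(ds,dy)-h\,\partial_a\Lambda(z_s)\,ds .
\]
Define $L_{ab}$ and $L_{abc}$ likewise, using higher derivatives of $l$ and
$\Lambda$. With $\Gamma_a=(\gamma^2+h\omega_a^2)^{1/2}$, let
\begin{align}
k_a(s)&=\frac{\sinh\Gamma_as}{\Gamma_a\cosh\Gamma_at+\gamma\sinh\Gamma_at},
\nonumber\\
F_a(z)&=\int_0^tk_a(s)\big[h\omega_a^2z^a_s\,ds+L_a(z;ds)\big].\label{eq:Fdef}
\end{align}

\begin{lemma}\label{lem:exact}
For every $f\in\cP$ and $h>0$, we have $\mu_t^a=\E[F_a(X)|\cN_t]$ and
\[
\epsilon_h(f)=\sum_ak_a(t)+\sum_a\E\,\Var\big(F_a(X)\,|\,\cN_t\big).
\]
\end{lemma}

\begin{proof}
Fix $a$ and write $k=k_a$. Then $k(0)=0$, $k''=\Gamma_a^2k$ and
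$k'(t)+\gamma k(t)=1$. For a scalar path $v$ with $v_0=0$, integration by parts
gives
\begin{equation}\label{eq:parts}
\int_0^t(k'+\gamma k)(dv+\gamma v\,ds)=v_t-h\omega_a^2\int_0^tkv\,ds .
\end{equation}
Taking $v=X^a$, we find
\[
\xi:=X_t^a-F_a(X)=\int_0^t(k'+\gamma k)\,dW^a-\int_0^tk\,L_a(X;ds).
\]
Given $(f,X)$, the last integral has mean zero and variance
$h\int k^2I_{aa}(X_s)ds$. By stationarity and independence,
$\E I_{aa}(X_s)=\omega_a^2$. So \eqref{eq:parts} with $v=k$ yields
$\E\xi^2=k(t)$. Also
\[
\E[X_t^a\xi]=\int_0^te^{-\gamma(t-s)}(k'+\gamma k)\,ds=k(t).
\]

We next show that $\E[\xi|\cN_t]=0$. Let $\Psi$ be $\cN_t$-measurable with
$|\Psi|\le1$. Let $X^\varepsilon$ be $X$ with $\varepsilon k$ added to its $a$th
coordinate. Denote by $H(\varepsilon)$ the mean of $\Psi$ given $(f,X)$, when
the spikes are generated by $X^\varepsilon$. By (A), this Poisson family is
differentiable in quadratic mean, so
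\[
H'(0)=\E\Big[\Psi\int k\,L_a(X;ds)\,\Big|\,f,X\Big],\qquad
H'(\varepsilon)^2\le h\int k^2I_{aa}(X^\varepsilon_s)\,ds .
\]
The expectation of the last bound does not depend on $\varepsilon$. The
difference quotients of $H$ are thus bounded in $L^2$, and the derivative of
$\E H$ at zero is $\E H'(0)$. By the Cameron--Martin formula this derivative
also equals $\E[\Psi\int(k'+\gamma k)dW^a]$. Hence $\E[\Psi\xi]=0$.

It follows that $\mu_t^a=\E[F_a(X)|\cN_t]$, and that
$\E[(X_t^a-\mu_t^a)\xi]=k(t)=\E\xi^2$. The decomposition
$X_t^a-\mu_t^a=\xi+(F_a(X)-\mu_t^a)$ is therefore orthogonal.
\end{proof}

Uniformly in $t\ge1$,
\[
k_a(t)=\frac{\delta}{\omega_a}-\frac{\gamma\delta^2}{\omega_a^2}+O(\delta^3).
\]
Consequently, uniformly on $\cP$,
\begin{equation}\label{eq:V}
\Delta_h(f)=V_h(f)-\gamma\sum_a\omega_a^{-2}+O(\delta),\qquad
V_h(f):=\delta^{-2}\sum_a\E\,\Var(F_a(X)|\cN_t).
\end{equation}
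The rescaled weights $\eta_a^\delta(s)=\delta^{-1}k_a(t+\delta s)$ satisfy
$0\le\eta_a^\delta\le\eta_a$. On bounded intervals,
$\eta_a^\delta=\eta_a+O(\delta)$.

\subsection{Local approximation}

Fix an integer $M\ge1$, and take $\delta\le1/M$. The \emph{window} is the time
interval $[t_0,t]$, where $t_0=t-M\delta$. We parameterize it as $t+\delta s$
with $s\in[-M,0]$. Let $F_a^M$ be the part of the integral \eqref{eq:Fdef} over
the window.

Fix a population $f$ and a reference point $z\in\R^n$, which we also regard as a
constant path. Put $g=f^z$. In what follows $I,\kappa,\nu,\tau$ are evaluated at
$z$, so they are functions of $g$. Let $S(g)$ be the Gram matrix of the
functions $l_a,l_{ab}$ under $\langle\cdot\rangle(z)$. In rescaled time, define
observable processes started from zero, and a matrix $D_\delta$, by
\begin{gather*}
dY_a=\sqrt\delta\,L_a(z;\cdot),\qquad
dY_{ab}=\sqrt\delta\,L_{ab}(z;\cdot)+\delta^{-1/2}I_{ab}\,ds,\\
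D_\delta=\delta^{-1/2}(J-I).
\end{gather*}
For a continuous $x:[-M,0]\to\R^n$ let
\[
\Phi_a(x)=\sum_b\int\eta_ax^b\,dY_{ab}
+\frac12\sum_{b,c}\tau_{abc}\int\eta_ax^bx^c\,ds .
\]

\begin{lemma}\label{lem:local}
Let $x$ be deterministic. Suppose that the spikes in the window are generated by
the path $z+\sqrt\delta x^\circ$, where $x^\circ=0$ or $x^\circ=x$. Then
\begin{equation}\label{eq:Ylocal}
\begin{split}
dY_a&=(Ix^\circ)_a\,ds+dB_a^\delta+O(\sqrt\delta)\,ds,\\
dY_{ab}&=\sum_c\nu_{abc}x^{\circ c}\,ds+dB_{ab}^\delta+O(\sqrt\delta)\,ds .
\end{split}
\end{equation}
Here $B^\delta$ is a compensated Poisson integral, with covariance rate
$S(g)+O(\sqrt\delta)$ and higher cumulant rates $O(\sqrt\delta)$. Moreover,
\begin{equation}\label{eq:Flocal}
\delta^{-1}\big[F_a^M(z+\sqrt\delta x)-F_a^M(z)\big]
=\Phi_a(x)+\int\eta_a^\delta\,(D_\delta x)_a\,ds+O(\sqrt\delta),
\end{equation}
and the log-likelihood ratio of the path $z+\sqrt\delta x$ against $z$ is
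\begin{equation}\label{eq:LAN}
\sum_a\int x^a\,dY_a-\frac12\int x^TIx\,ds+O(\sqrt\delta).
\end{equation}
The error bounds hold in every $L^p$, $p<\infty$. For fixed $x$ and
$\delta\to0$, they are uniform over compact sets of $g$. For $g\in\cF$ they hold
for all $\delta\le1/M$, with constants polynomial in $\|x\|_\infty$.
\end{lemma}

\begin{proof}
In rescaled time the spike intensity is
$\delta^{-1}\lambda(z+\sqrt\delta x_s^\circ;y)f(dy)ds$. The $p$th cumulant of a
sum of $\phi(s,y)$ over the spikes is the integral of $\phi^p$ against this
intensity. By (A), it is $O(\delta^{-1})$ whenever $\phi$ is bounded by a
polynomial in $|\theta-z|$.

Let $B^\delta$ be $\sqrt\delta$ times the compensated sum of $(l_a,l_{ab})(z;y)$.
Its cumulants are then as stated. Expand $\lambda$ about $z$ and use
\eqref{eq:bartlett}. The mean rates of $L_a$, $L_{ab}$ and $L_{abc}$ at $z$ are,
respectively,
\begin{gather*}
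\delta^{-1/2}(Ix^\circ)_a+O(1),\qquad
-\delta^{-1}I_{ab}+\delta^{-1/2}\sum_c\nu_{abc}x^{\circ c}+O(1),\\
\delta^{-1}\tau_{abc}+O(\delta^{-1/2}).
\end{gather*}
This proves \eqref{eq:Ylocal}. It also shows that, when integrated against a
bounded deterministic function, $\delta L_{ab}$ and $\delta L_{abc}$ equal
$-I_{ab}ds$ and $\tau_{abc}ds$ up to $O(\sqrt\delta)$.

Now expand $F_a^M/\delta$ and the log-likelihood to second order in
$\sqrt\delta x$. Each Taylor remainder is at most
$C\delta^{3/2}\|x\|_\infty^3$ times the sum of $\delta^{-1}$ and a polynomially
weighted spike count. It is therefore $O(\sqrt\delta)$. The remaining terms give
\eqref{eq:Flocal} and \eqref{eq:LAN}, on using $\eta^\delta_a=\eta_a+O(\delta)$.

If $\sqrt\delta\|x\|_\infty\le1$, all integrands against $f$ are bounded by
$Ce^{-c_0|\theta-z|}$, which gives the first uniformity claim. The second
follows from (A) and the bound on masses in Lemma \ref{lem:F}.
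\end{proof}

\subsection{Closed form in the Gaussian limit}

For $g\in\cF$ we have $I=J$ and $\tau=-\nu$. The limit of \eqref{eq:Ylocal} is
then the linear model
\begin{equation}\label{eq:limit}
dY_a=\omega_a^2x^a\,ds+dB_a,\qquad dY_{ab}=\sum_c\nu_{abc}x^c\,ds+dB_{ab},
\end{equation}
where $x-x_{-M}$ is a standard Brownian motion, and $B$ is an independent
Brownian motion with covariance $S(g)$.

Let $G_b^M$ be the Green function of $-d^2/ds^2+\omega_b^2$ on $[-M,0]$, with a
Neumann condition at $0$. We need two cases.
\begin{itemize}
\item \emph{Known start:} $x_{-M}=0$, with a Dirichlet condition at $-M$.
\item \emph{Unknown start:} $x_{-M}$ is an arbitrary constant, with a Neumann
condition at $-M$.
\end{itemize}
In each case define $\alpha^M,\beta^M$ by \eqref{eq:alphabeta}, using $G^M$ and
integrating over $[-M,0]$, with $\eta$ unchanged. The kernels $G^M_b$ are
uniformly bounded and converge pointwise to $G_b$. Hence $\alpha^M\to\alpha$ and
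$\beta^M\to\beta$ in both cases. Put
\begin{align*}
\hat x_s^b&=\int G_b^M(s,u)\,dY_b(u),\\
v_a^M(g)&=\sum_b\alpha^M_{ab}\kappa_{ab}-\sum_{b,c}\beta^M_{abc}\nu_{abc}^2,\\
\pi_a(g)&=-\frac12\sum_b\nu_{abb}\int\eta_a(s)G_b^M(s,s)\,ds .
\end{align*}
Integration by parts shows that $\hat x$ is Lipschitz, and that $\hat x$ and
$\hat x'$ are bounded linear functions of $Y$ in the uniform norm. Another
integration by parts shows that $\Phi_a(\hat x)$ is a continuous quadratic
function of $Y$ in that norm.

\begin{lemma}\label{lem:gauss}
In either case, $\Phi_a(x)-\Phi_a(\hat x)$ has mean $\pi_a(g)$ and variance
$v_a^M(g)$. With a known start, for every matrix $D$,
\[
\E\,\Var\Big(\Phi_a(x)+\int\eta_a(Dx)_a\,ds\,\Big|\,Y\Big)\ge v_a^M(g).
\]
\end{lemma}

\begin{proof}
Let $\zeta=x-\hat x$. The Green function satisfies
\[
x_s^b=\int\partial_uG_b^M(s,u)\,dx_u^b+\omega_b^2\int G_b^M(s,u)x_u^b\,du,
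\]
and therefore
\[
\zeta_s^b=\int\partial_uG_b^M(s,u)\,dx_u^b-\int G_b^M(s,u)\,dB_b(u).
\]
This does not involve $x_{-M}$. The $B_b$ are independent with variance rates
$\omega_b^2$. By the same reproducing identity, applied to $G_b^M(s',\cdot)$,
the $\zeta^b$ are independent centered Gaussian processes with covariances
$G_b^M$.

Define
\[
dA_{ab}=dY_{ab}-\sum_c\nu_{abc}\hat x^c\,ds
=dB_{ab}+\sum_c\nu_{abc}\zeta^c\,ds .
\]
The covariance rate of $B_{ab}$ with $B_c$ is $\nu_{abc}$, so
\[
\mathrm{Cov}\big(\zeta_s^c,B_{ab}(u)\big)=-\nu_{abc}\int_{-M}^uG_c^M(s,u')\,du'.
\]
Thus $\zeta$ and $A$ are uncorrelated. Being jointly Gaussian, they are
independent. By symmetry of $\nu$,
\begin{equation}\label{eq:split}
\Phi_a(x)-\Phi_a(\hat x)=\sum_b\int\eta_a\zeta^b\,dA_{ab}
-\frac12\sum_{b,c}\nu_{abc}\int\eta_a\zeta^b\zeta^c\,ds=:Z_1+Z_2 .
\end{equation}
Here $Z_1$ is a Wiener integral given $\zeta$. All the stochastic integrals in
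\eqref{eq:split} are limits in probability of left-point Riemann sums, which
justifies the algebra.

For deterministic $\phi_b$, set $\chi_c=\sum_b\nu_{abc}\phi_b$. Then
$\sum_b\int\phi_bdB_{ab}$ is the difference of the independent variables
$\sum_b\int\phi_bdA_{ab}$ and $\sum_c\int\chi_c\zeta^cds$. Hence
\[
\Var\sum_b\int\phi_b\,dA_{ab}
=\sum_{b,b'}\langle l_{ab}l_{ab'}\rangle\int\phi_b\phi_{b'}
-\sum_c\iint\chi_c(s)G_c^M(s,u)\chi_c(u)\,ds\,du .
\]
Substitute $\phi_b=\eta_a\zeta^b$ and average over $\zeta$. Together with Wick's
formula for $Z_2$, this gives
\[
\E Z_1^2=\sum_b\alpha_{ab}^M\kappa_{ab}-2\sum_{b,c}\beta_{abc}^M\nu_{abc}^2,
\qquad
\Var Z_2=\sum_{b,c}\beta_{abc}^M\nu_{abc}^2 .
\]
Since $\E[Z_1|\zeta]=0$ and $\E Z_2=\pi_a(g)$, the first assertion follows.

With a known start, $\mathrm{Cov}(\zeta_s^b,x_u^b)=G_b^M(s,u)$. Hence $\zeta$ is
also uncorrelated with each $Y_b$, and so is independent of $Y$. Put
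$Z_3=\int\eta_a(D\zeta)_ads$. The variable in the second assertion, minus its
conditional mean given $Y$, is $Z_1+(Z_2-\E Z_2)+Z_3$. The last term is
orthogonal to $Z_1$ by conditioning on $\zeta$, and to $Z_2-\E Z_2$ by parity.
It can therefore only increase the second moment.
\end{proof}

This calculation explains the sign in \eqref{eq:Q}. Correlation between the
observed information and the score reduces $\E Z_1^2$. The accompanying
skewness, represented by $Z_2$, takes back only half of the reduction.

\section{Evaluation of the Error}

\subsection{Lower bound over all stationary populations}

Suppose that the state starts from $z$ at time $t_0$, and that $f^z=g$. Define
\[
U_\delta(g,z)=\delta^{-2}\sum_a\E\,\Var\big(F_a^M(X)\,|\,
\text{spikes in the window}\big).
\]
In this subsection $v_a^M$ refers to a known start.

\begin{lemma}\label{lem:lower}
Let $\delta\to0$ and $g_\delta\to g$ in $\cM$, with $\gamma z_\delta$ bounded.
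If $g$ has $I(0)\ne J$, then $U_\delta(g_\delta,z_\delta)\to\infty$. If
$g\in\cF$, then $\liminf U_\delta(g_\delta,z_\delta)\ge\sum_av_a^M(g)$.
\end{lemma}

\begin{proof}
Write $X_{t+\delta s}=z_\delta+\sqrt\delta x_s$. Let $P^0$ be the reference
measure under which $x$ is a standard Brownian motion, and the spikes are
generated independently by the constant path $z_\delta$. Let $\ell^\delta(x)$ be
the density of the true joint law with respect to $P^0$. It is the exponential
of \eqref{eq:LAN}, multiplied by the Girsanov factor for the drift
$-\gamma(\sqrt\delta z_\delta+\delta x)$. That factor tends to $1$ in
probability. Let $T^\delta(x)\in\R^n$ have the left side of \eqref{eq:Flocal} as
its $a$th coordinate.

Under $P^0$ take $K$ independent copies $x^{(1)},\dots,x^{(K)}$ of $x$, with the
same spikes. A minimum of expectations is at least the expected minimum, so
\begin{align}
U_\delta&=\E^0\min_{v\in\R^n}
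\E^0\big[\ell^\delta(x)|T^\delta(x)-v|^2\,\big|\,N\big]\nonumber\\
&\ge\E^0\min_{v\in\R^n}\frac1K\sum_{i=1}^K
\ell^\delta(x^{(i)})\,|T^\delta(x^{(i)})-v|^2 .\label{eq:replica}
\end{align}
The last minimum is a continuous nonnegative function of the $K$ pairs
$(\ell^\delta,T^\delta)\in(0,\infty)\times\R^n$.

It suffices to consider subsequences of the following two kinds. First suppose
that $D_\delta\to D$, which forces $I(0)=J$ for $g$. Condition on the $K$ paths,
and apply Lemma \ref{lem:local} with $x^\circ=0$ and the central limit theorem.
The pairs converge jointly in law to $(\ell(x^{(i)}),T(x^{(i)}))$, where
\begin{align*}
\ell(x)&=\exp\Big(\sum_a\int x^adY_a-\frac12\int x^TIx\,ds\Big),\\
T_a(x)&=\Phi_a(x)+\int\eta_a(Dx)_a\,ds,
\end{align*}
and $Y$ is a Brownian motion with covariance $S(g)$, independent of the paths.
Apply Fatou's lemma to \eqref{eq:replica} as $\delta\to0$. Apply it again as
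$K\to\infty$, using the law of large numbers given $Y$. The result is
\[
\liminf U_\delta\ge\sum_a\E\,\Var(T_a(x)|Y),
\]
where the right side is computed under the measure with density $\ell$. If
$g\in\cF$, Girsanov's theorem identifies this measure with the model
\eqref{eq:limit}, and Lemma \ref{lem:gauss} gives the required bound.

Next suppose that $|D_\delta|\to\infty$ and $D_\delta/|D_\delta|\to D\ne0$. The
same argument, applied to $T^\delta/|D_\delta|$, gives
\[
\liminf\frac{U_\delta}{|D_\delta|^2}\ge
\sum_a\E\,\Var\Big(\int\eta_a(Dx)_a\,ds\,\Big|\,Y\Big).
\]
The right side is positive, because the conditional law of $x$ has a positive
density with respect to Wiener measure. So $U_\delta\to\infty$. If $g$ has
$I(0)\ne J$, only subsequences of this second kind occur.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Revealing $X$ on $[0,t_0]$ can only reduce the expected conditional variances in
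\eqref{eq:V}. The part of $F_a(X)$ before $t_0$ then becomes known. By the
Markov property,
\[
V_h(f_h)\ge\E\,U_\delta\big(f_h^{X_{t_0}},X_{t_0}\big).
\]
By stationarity, $f_h^{X_{t_0}}$ has the law of $f_h$ and is independent of
$X_{t_0}$. The vector $\gamma X_{t_0}$ is centered Gaussian with bounded
covariance. By Skorokhod's representation theorem, we may realize these pairs as
$(g_\delta,z_\delta)$ so that, almost surely, $g_\delta\to g$ and
$\gamma z_\delta$ is bounded. Here $g$ has the law of $f$. Fatou's lemma gives
\[
\E\liminf U_\delta(g_\delta,z_\delta)\le\liminf V_h(f_h)<\infty .
\]
By Lemma \ref{lem:lower}, $f$ has $I(0)=J$ almost surely. Stationarity and
continuity then give $f\in\cF$ almost surely.

The mean densities $\rho_j'\le\rho_j$ of $f$ satisfy
$\sum_j\rho_j'J_j=\sum_j\rho_jJ_j$. Each $J_j$ is positive definite, so
$\rho'=\rho$ and $f\in\cP_0$. Lemma \ref{lem:lower} now yields
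$\liminf V_h(f_h)\ge\sum_a\E v_a^M(f)$. Let $M\to\infty$ and use \eqref{eq:V}.
\end{proof}

\subsection{A decoder attaining the bound}

The decoder needs an observable reference point about which to expand.

\begin{lemma}\label{lem:prelim}
For $f\in\cF$ and $r\ge0$ there is an $\cN_r$-measurable $\tilde X_r$ such that
$\|\tilde X_r-X_r\|_{L^p}\le C_p\sqrt\delta$ for every $p<\infty$, uniformly in
$f$, $r$ and $h\ge1$.
\end{lemma}

\begin{proof}
For $r<\delta$ take $\tilde X_r=0$. Otherwise, equip finite signed measures on
$\mathbf Y$ with the inner-product norm
\[
\|\sigma\|^2=\sum_j\iint e^{-|\theta-\theta'|^2}
\sigma(\{j\}\times d\theta)\,\sigma(\{j\}\times d\theta'),
\]
and let $\sigma_x(dy)=\lambda(x;y)f(dy)$. We claim that, uniformly on $\cF$,
\begin{equation}\label{eq:sep}
C^{-1}\min(|x-x'|,1)\le\|\sigma_x-\sigma_{x'}\|\le C|x-x'| .
\end{equation}
The upper bound follows from Lemma \ref{lem:F} and (A). Suppose that the lower
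bound fails along a sequence. By translation and compactness we may assume that
$x'=0$, that the populations converge to some $f\in\cF$, and that one of the
following holds.
\begin{itemize}
\item $x\to0$ and $x/|x|\to v$. Then $v\cdot\nabla l(0;y)=0$ for $f$-almost
every $y$, contradicting $v^TJv>0$.
\item $x$ has a finite nonzero limit $x_*$. Then
$\lambda(x_*;y)=\lambda(0;y)$ for $f$-almost every $y$. By (A), the preferred
stimuli lie on a union of $m$ hyperplanes. Such a union misses some ball of
radius $r_0$, contradicting Lemma \ref{lem:F}.
\item $|x|\to\infty$. Then the inner product of $\sigma_x$ and $\sigma_0$ tends
to zero, while $\|\sigma_0\|$ stays bounded away from zero. This too is a
contradiction.
\end{itemize}

Let $\bar N(dy)=\delta N([r-\delta,r]\times dy)$. Its mean given $X$ is the
average of $\sigma_{X_s}$ over $[r-\delta,r]$. It is a Poisson sum of
$O(\delta^{-1})$ terms in expectation, each of norm $\delta$. Rosenthal's
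inequality in Hilbert space and \eqref{eq:sep} therefore show that
$\|\bar N-\sigma_{X_r}\|$ is $O(\sqrt\delta)$ in every $L^p$. Choose $\check x$
measurably from a countable dense set, minimizing $\|\bar N-\sigma_x\|$ to
within $\sqrt\delta$. By \eqref{eq:sep}, $\min(|\check x-X_r|,1)$ is
$O(\sqrt\delta)$ in every $L^p$.

It remains to control large errors. Let $\Theta$ be the preferred stimulus of
the last spike before $r$, or $0$ if there is none. By Lemma \ref{lem:F}, the
time since that spike (or since time $0$) has uniformly exponential tails given
$X$. So does the distance from $\Theta$ to the state at that time. Hence
$\Theta-X_r$ is bounded in every $L^p$. Set $\tilde X_r=\check x$ if
$|\check x-\Theta|\le\delta^{-1}$, and $\tilde X_r=\Theta$ otherwise. The error
is always at most $|\Theta-X_r|+\delta^{-1}$. It equals
$\min(|\check x-X_r|,1)$ outside an event whose probability is $O(\delta^p)$ for
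every $p$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
We construct an $\cN_t$-measurable approximation $\hat F_a$ of $F_a(X)$.

\emph{Before the window.} Divide $[0,t_0]$ into the blocks
$[t-(i+1)\delta,\,t-i\delta]\cap[0,t_0]$, $i\ge M$. On a block with left
endpoint $r$, replace $X$ in \eqref{eq:Fdef} by the constant $z=\tilde X_r$. The
resulting error is
\[
\int_{\rm block}k_a(s)\big[h\omega_a^2(X_s-z)^a\,ds+L_a(X;ds)-L_a(z;ds)\big].
\]
Condition on $X$ and $\cN_r$, and put $d_s=|X_s-z|$. The mean of $L_a(X;ds)$ is
zero. Since $I(z)=J$, the mean rate of $L_a(z;ds)$ is
\[
h\int l_a(z;y)\big[\lambda(X_s;y)-\lambda(z;y)\big]f(dy)
=h\omega_a^2(X_s-z)^a+O\big(hd_s^2(1+d_s)^C\big).
\]
The linear terms cancel. Thus the conditional mean and variance of the error are
bounded in absolute value by
\[
Ch\int_{\rm block}k_ad_s^2(1+d_s)^Cds\qquad\text{and}\qquad
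Ch\int_{\rm block}k_a^2d_s^2(1+d_s)^Cds,
\]
respectively. On the block, $k_a\le C\delta e^{-\omega_ai}$, and
$d_s=O(\sqrt\delta)$ in every $L^p$. So the error has $L^2$ norm at most
$C\delta e^{-\omega_ai}$. The sum over blocks has norm at most
$C\delta e^{-\omega_aM}$, with $C$ independent of $M$.

\emph{In the window.} Take $z=\tilde X_{t_0}$, $g=f^z$ and
$x_s=\delta^{-1/2}(X_{t+\delta s}-z)$. Use the Green functions for an unknown
start, and approximate $F_a^M(X)$ by the observable quantity
\[
F_a^M(z)+\delta\big[\Phi_a(\hat x)+\pi_a(g)\big].
\]
Given $X$ and $\cN_{t_0}$, Lemma \ref{lem:local} applies with $x^\circ=x$ and
$D_\delta=0$. By Lemma \ref{lem:prelim}, $\|x\|_\infty$ is bounded in every
$L^p$. The approximation error divided by $\delta$ is therefore
\begin{equation}\label{eq:winerr}
\Phi_a(x)-\Phi_a(\hat x)-\pi_a(g)+O(\sqrt\delta).
\end{equation}

Every sequence $\delta\to0$ has a subsequence along which $(g,x)$ converges in
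law. In the limit $g$ has the law of $f$, because $z-X_{t_0}\to0$ in
probability. Also $x-x_{-M}$ becomes a Brownian motion independent of
$(g,x_{-M})$. Given $(g,x)$, the processes $B^\delta$ and
$\int\eta_ax^b\,dB^\delta_{ab}$ are centered and have independent increments.
Their covariances converge and their fourth cumulants tend to zero. By the
functional central limit theorem they converge jointly to $B$ and
$\int\eta_ax^b\,dB_{ab}$.

Since $\Phi_a(\hat x)$ is continuous in $(g,Y)$, the variable \eqref{eq:winerr}
converges in law to its counterpart in the model \eqref{eq:limit}. It is bounded
in $L^4$, by Lemma \ref{lem:local} and Doob's inequality. Hence its second
moment converges, and by Lemma \ref{lem:gauss} the limit is $\E v_a^M(f)$.

\emph{Conclusion.} Let $\hat F_a$ be the sum of the block and window
approximations. A conditional mean is the best predictor, so
\[
\limsup V_h(f)\le\limsup\,\delta^{-2}\sum_a\E\big(F_a(X)-\hat F_a\big)^2
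\le\sum_a\Big(\sqrt{\E v_a^M(f)}+Ce^{-\omega_aM}\Big)^2 .
\]
Letting $M\to\infty$ gives $\limsup\Delta_h(f)\le Q(f)$. Part (ii), with
$f_h=f$, gives the reverse inequality.
\end{proof}

The vector $\hat F$ is itself a decoder. By Lemma \ref{lem:exact}, its excess
MSE $\E|\mu_t-\hat F|^2$ equals $\E|F(X)-\hat F|^2-\delta^2V_h(f)$. After
multiplication by $h$, this tends to zero as $h\to\infty$ and then $M\to\infty$.

\section{Encoding}

\subsection{The selection principle}

\begin{theorem}\label{thm:select}
Assume (A). Then $Q$ attains its minimum on $\cP_0$, and as $h\to\infty$,
\[
\inf_{f\in\cP}\epsilon_h(f)
=h^{-1/2}\,\mathrm{tr}\,J^{-1/2}+h^{-1}\min_{\cP_0}Q+o(h^{-1}).
\]
Every limit in law of near-optimal populations belongs to $\cP_0$ and minimizes
$Q$. The uniform population maximizes $Q$ on $\cP_0$. It is near-optimal if and
only if $\nu\equiv0$ almost surely for every $f\in\cP_0$.
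\end{theorem}

\begin{proof}
Let $f_h$ be near-optimal. By Theorem \ref{thm:main}(i),
$\limsup\Delta_h(f_h)\le\inf_{\cP_0}Q$. By tightness, every subsequence has a
further subsequence converging in law to some $f$. Along it, Theorem
\ref{thm:main}(ii) gives $f\in\cP_0$ and $Q(f)\le\liminf\Delta_h(f_h)$. This
proves the assertions about the minimum and the limits.

For $f_{\rm u}$ we have $\nu=0$, since $\lambda l_{ab}l_c$ is an odd function of
$x-\theta$. The remaining assertions follow from \eqref{eq:Q}, because every
$\beta_{abc}$ is positive.
\end{proof}

Optimal encoding thus has two stages. The Fisher information must be constant,
and subject to this, the weighted mean square of $\nu$ must be as large as
possible. We now carry out the second stage in special cases.

For Gaussian sensors, let $\Lambda_j$ be the contribution of type $j$ to
$\Lambda$. Here $l_{ab}=-(R_j)_{ab}$ and $l_{abc}=0$, so \eqref{eq:bartlett}
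gives
\begin{equation}\label{eq:gaussI}
I=\nabla^2\Lambda+\sum_jR_j\Lambda_j,\qquad\text{and}\qquad
\nu_{abc}=\partial_{abc}\Lambda\ \text{ on }\cF .
\end{equation}
The gain over uniform coding is therefore determined by the third derivatives of
the total rate. These enter the likelihood only through the factor
$\exp(-h\int\Lambda(X_s)ds)$, which accounts for the absence of spikes. A bounded
function with vanishing third derivatives is constant. Hence, for Gaussian
sensors and large $h$, \emph{any fixed Fisher-optimal population whose total
rate is nonconstant with positive probability has a smaller error than the
uniform population.}

\subsection{Gaussian sensors and a scalar state}

Let $n=m=1$ and $\lambda(u)=e^{-u^2/2w^2}$. Normalize
$\rho=(2\pi w^2)^{-1/2}$, so that $h$ is the mean total firing rate.

\begin{theorem}\label{thm:scalar}
In this case, as $h\to\infty$,
\begin{align*}
\epsilon_h(f_{\rm u})&=\frac w{\sqrt h}+\frac1h\Big(\frac38-\gamma w^2\Big)
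+o(h^{-1}),\\
\inf_{\cP}\epsilon_h&=\frac w{\sqrt h}
+\frac1h\Big(\frac38-\gamma w^2-\frac7{144e}\Big)+o(h^{-1}).
\end{align*}
The population
\[
f_*(d\theta)=\rho\,\big(1+\cos(\theta/w+\varphi)\big)\,d\theta,
\qquad\varphi\text{ uniform on }[0,2\pi),
\]
is near-optimal, and every near-optimal family converges to it in law.
\end{theorem}

\begin{proof}
Here $\omega=1/w$ and $\bar\kappa=w^{-4}$. By \eqref{eq:gaussI}, $f\in\cF$
exactly when $w^2\Lambda''+\Lambda=1$. This means that $\Lambda-1$ is a sinusoid
of frequency $1/w$. Convolution with a Gaussian is injective on tempered
measures, and convolution with $\rho\lambda$ multiplies such a sinusoid by
$e^{-1/2}$. Since $f\ge0$, the members of $\cF$ are
\[
f(d\theta)=\rho\big(1+d\cos(\theta/w+\varphi)\big)d\theta,\qquad 0\le d\le1,
\]
with $\Lambda(x)=1+de^{-1/2}\cos(x/w+\varphi)$. Under a stationary law,
$\varphi$ is uniform given $d>0$. Hence $\E\nu(0)^2=\E[d^2]/(2ew^6)$.

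For $p>0$ and $q\ge0$, the integral of $e^{p(s+u)-q|s-u|}$ over $s,u\le0$ is
$1/(p(p+q))$. In dimension one, \eqref{eq:alphabeta} thus gives
\begin{equation}\label{eq:const}
\alpha=\frac1{2\omega^4}\Big(\frac12+\frac14\Big)=\frac3{8\omega^4},\qquad
\beta=\frac1{8\omega^6}\Big(\frac13+\frac26+\frac19\Big)=\frac7{72\omega^6}.
\end{equation}
Therefore
\[
Q(f)=\frac38-\gamma w^2-\frac{7\,\E[d^2]}{144e}.
\]
The only minimizing law has $d=1$ almost surely. Theorems \ref{thm:main} and
\ref{thm:select}, with tightness, give all the assertions.
\end{proof}

The wavelength $2\pi w$ and the depth of the modulation do not depend on
$\gamma$. The wavelength is the only one that leaves Fisher information
unchanged, and the depth is the largest that a nonnegative density permits.

\subsection{Finite mixtures of Gaussian sensors}

\begin{theorem}\label{thm:mix}
Let $\lambda_j(u)=\exp(-\frac12u^TR_ju)$ on $\R^n$, with positive definite $R_j$
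and densities $\rho_j>0$. The uniform population fails to be near-optimal in
$\cP$ if and only if there are a vector $q\ne0$ and real numbers $b_j$ with
\begin{equation}\label{eq:crit}
\sum_jb_j=1,\qquad\sum_jb_jR_j=qq^T .
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] for $n=1$ the uniform population is never near-optimal;
\item[(b)] for $n\ge2$ it is near-optimal if the $R_j$ are all proportional;
\item[(c)] for $n=2$ it is near-optimal only if the $R_j$ are all proportional.
\end{enumerate}
\end{theorem}

\begin{proof}
Hats denote Fourier transforms. Given \eqref{eq:crit}, give type $j$ the density
\[
\rho_j+\varepsilon\,b_j\cos(q\cdot\theta+\varphi)/\hat\lambda_j(q),
\]
with $\varphi$ uniform. These densities are positive for small $\varepsilon>0$.
The oscillating part of $\Lambda_j$ is $\varepsilon b_j\cos(q\cdot x+\varphi)$.
By \eqref{eq:gaussI} and \eqref{eq:crit}, $I\equiv J$ while $\Lambda$ is not
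constant. So $\nu\not\equiv0$, and Theorem \ref{thm:select} applies.

Conversely, suppose that \eqref{eq:crit} has no solution, and let $f\in\cF$. The
$\Lambda_j$ are bounded. By \eqref{eq:gaussI},
$\sum_j(R_j-qq^T)\hat\Lambda_j=0$ as distributions on $\{q\ne0\}$. Fix
$q_0\ne0$. The matrix $q_0q_0^T$ lies outside the affine hull of the $R_j$. So
there is a linear functional $\phi$ that takes one value $\phi_0$ at all the
$R_j$ and a different value at $q_0q_0^T$. Applying it gives
$(\phi_0-\phi(qq^T))\hat\Lambda=0$, and hence $\hat\Lambda$ vanishes near $q_0$.
Thus $\hat\Lambda$ is supported at the origin, and the bounded function $\Lambda$
is constant. Then $\nu\equiv0$ on $\cF$, and $f_{\rm u}$ is near-optimal.

For (a), take $q^2=R_1$. For (b), a multiple of $R_1$ has rank $0$ or $n$. For
(c), suppose that $R_1$ and $R_2$ are not proportional. The line through them
avoids the zero matrix. It must leave the positive semidefinite cone, which
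contains no line. At a point of exit we obtain a nonzero singular positive
semidefinite $2\times2$ matrix, which has the form $qq^T$.
\end{proof}

For example, circular Gaussian place fields in the plane can be spread uniformly
at no second-order cost, whatever their sizes. If elliptical fields of two
orientations are present, a striped arrangement does better at high rates.

\subsection{Other tuning curves}

Modulations that leave Fisher information unchanged are not special to
Gaussians. In dimension one they always exist, because a sensor provides no
Fisher information at the peak of its tuning curve.

\begin{proposition}
Let $n=m=1$ and assume (A). The Fourier transform of $K_1=\lambda l'^2$ has a
real zero $q\ne0$. For any such zero, the population $f$ with density
$\rho(1+\cos(q\theta+\varphi))$ and uniform $\varphi$ is Fisher-optimal. With
$K_2=\lambda l'l''$, it satisfies
\[
\lim_{h\to\infty}h\big(\epsilon_h(f_{\rm u})-\epsilon_h(f)\big)
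=\frac{7\rho^2|\hat K_2(q)|^2}{144\,J^3}.
\]
\end{proposition}

\begin{proof}
The function $K_1$ is even and belongs to the Schwartz class. We have
$\hat K_1(0)>0$ and $\int\hat K_1=2\pi K_1(0)=0$, so $\hat K_1$ changes sign.
For the stated population, $I=K_1*f\equiv J$. Since $K_2$ is odd, $\nu=K_2*f$ is
a sinusoid of amplitude $\rho|\hat K_2(q)|$. Apply Theorem \ref{thm:main}(i) and
\eqref{eq:const}.
\end{proof}

For instance, let $\lambda=\mathrm{sech}^p$ with $p>0$, whose Fourier transform
is positive. The identity $\lambda''=p^2\lambda-p(p+1)\,\mathrm{sech}^{p+2}$
shows that $\hat K_1$ and $\hat K_2$ are nonzero multiples of
$(p-q^2)\hat\lambda$ and $q(p^2+q^2)\hat\lambda$. So modulation at frequency
$q=\sqrt p$ strictly improves on uniform coding for large $h$.

\section{Conclusions}

For the diffusive states and stationary populations considered here, the
high-rate encoding problem for the exact filter reduces to an explicit
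variational problem. Fisher information determines the leading error, but can
leave many populations tied. The next term ranks them, and places the uniform
population last. For scalar Gaussian tuning it singles out a periodic population
whose density vanishes once per period. The advantage of this population comes
from the non-Gaussian part of the information carried by silence.

The improvement in MSE has relative size of order $h^{-1/2}$, and the proof gives
no explicit rate beyond which it holds. Low firing rates, populations adapted to
a localized prior, partially observed states and feedback are not covered, and
the optimal populations in these settings may be different.

\end{document}
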